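# Adaptive efficient drift estimation for ergodic diffusions with unknown diffusion coefficient and arbitrary observation step

Claude

*Autonomous unpublished manuscript*

**Abstract**

The drift of a scalar ergodic diffusion is estimated from observations with step $\delta$ on $[0,T]$, the diffusion coefficient being an unknown function. Galtchouk and Pergamenshchikov (2022) attained the Pinsker constant adaptively when $\delta=o(1/(T\ln T))$. On the same classes we find the exact asymptotic minimax risk for every sequence of steps $0<\delta\le1$, and we attain it without knowing the regularity $k\ge2$ or the Sobolev radius. The classical constant is valid if and only if $\delta=o(T^{-2/(2k+1)})$. From this scale on, the unknown diffusion coefficient absorbs part of the information on the drift, and we compute the part that remains. For larger steps the risk is an explicit multiple of $(\delta^2/T)^{2k/(2k+5)}$. For fixed $\delta$ this gives the Pinsker constant of the low-frequency problem with both coefficients unknown.

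**Keywords** Drift estimation · Pinsker constant · Nuisance parameter · Low-frequency data · Model selection · Oracle inequality

**Mathematics Subject Classification** Primary 62M05; Secondary 62G05 · 62G20

# 1 Introduction

## 1.1 Problem

Let
$$dy_t=S(y_t)\,dt+b(y_t)\,dW_t,\qquad 0\le t\le T,\tag{1.1}$$
where $W$ is a Wiener process, $y_0$ is a fixed number, and the functions $\vartheta=(S,b)$ are unknown. The data are
$$(y_{j\delta})_{0\le j\le N},\qquad N=[T/\delta],\qquad 0<\delta=\delta_T\le 1.\tag{1.2}$$
Nothing else is assumed about $\delta_T$. Any other fixed upper bound for the step reduces to 1 by rescaling time. The drift is estimated on an interval $I=[\mathbf x_0,\mathbf x_1]$ under the risk
$$\mathcal R_\vartheta(\widehat S)=\mathbf E_\vartheta\|\widehat S-S\|^2,\qquad \|f\|^2=\int_I|f|^2dx,\qquad (f,\phi)=\int_If\phi\,dx .$$

## 1.2 Motivations

Exact minimax constants on Sobolev balls go back to Pinsker (1980). For continuously observed diffusions they were obtained by Dalalyan and Kutoyants (2002), Dalalyan (2005), Galtchouk and Pergamenshchikov (2011) and Strauch (2015). For high-frequency data, Hoffmann (1999) and Comte et al. (2007) obtained optimal rates.

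The closest result to ours is Theorem 5.5 of Galtchouk and Pergamenshchikov (2022). It gives adaptive efficiency with unknown $b$ under conditions which require $\delta T\ln T\to0$, hence more than $T^2$ observations. In that range neither the discretisation nor the ignorance of $b$ affects the constant.

For fixed $\delta$ the ignorance of $b$ changes the problem. If $b$ is known, the drift is recovered from one derivative of the invariant density. If it is not, Gobet et al. (2004) showed for reflected diffusions that the squared minimax rate is $N^{-2k/(2k+5)}$. Nickl and Söhl (2017) studied Bayesian rates in this setting, and Wang (2019) proved local asymptotic normality. Chorowski (2018) estimated the volatility at the optimal rate from both high and low frequency data. To our knowledge, no exact constant for the drift with unknown $b$ has been published outside the range where the continuous-time constant applies.

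We determine this constant for all steps (1.2) and attain it adaptively (Theorem 5.4 and Corollary 5.5).

## 1.3 Key ideas

The generator commutes with the transition operator. This yields the moment conditions of Hansen and Scheinkman (1995), which hold exactly for every $\delta$ and are linear in $(S,b^2)$. We construct test functions for which these conditions single out a given Fourier coefficient of $S$ and are insensitive to $b$ (Proposition 2.2). We then choose them with asymptotically minimal variance. The matching lower bound perturbs $S$ and $b$ together, in a ratio that depends on the frequency.

Several general devices are borrowed:

- one-step correction with sample splitting (Schick 1986);
- symmetrisation for reversible chains (Greenwood and Wefelmeyer 1999);
- selection by median-of-means comparisons (Lugosi and Mendelson 2020);
- localised Pinsker priors (Golubev and Nussbaum 1990), used with the van Trees inequality (Gill and Levit 1995).

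## 1.4 Organization of the paper

Section 2 constructs the estimating equations, Sect. 3 turns them into a regression model, and Sect. 4 defines the selection rule. The results are stated in Sect. 5. Section 6 computes the noise level of the regression model, and Sect. 7 the Fisher information. Section 8 proves the theorems. Analytic tools and the pilot estimator are in the Appendix.

# 2 Estimating equations

We use the classes of Galtchouk and Pergamenshchikov (2022). Fix a centre $S_0\in C^1(\mathbb R)$ such that $-\mathbf L\le S_0'\le-1/\mathbf L$ outside a compact set, for some $\mathbf L\ge1$. For given $0<b_{\min}<b_{\max}$, let $\mathcal B$ be the set of $b\in C^2(\mathbb R)$ with
$$\inf b\ge b_{\min},\qquad \sup\max(|b|,|b'|,|b''|)\le b_{\max}.\tag{2.1}$$
Let $W^0_{k,r}$ be the set of $k$ times differentiable functions $f$ on $\mathbb R$ that vanish outside $I$ and satisfy $\sum_{i=0}^k\|f^{(i)}\|^2\le r$. Put
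$$\Theta_{k,r}=(S_0+W^0_{k,r})\times\mathcal B,\qquad f=S-S_0 .$$
For the construction we fix $R>0$ and set $\Theta=\Theta_{2,R}$. This class contains $\Theta_{k,r}$ for $k\ge2$, $r\le R$. Constants $C$ and the symbols $O,o,\asymp$ are uniform in $\vartheta\in\Theta$ and in $\delta$.

Write $h=\sqrt\delta$ and $a=b^2/2$. Let $q$ be the invariant density and $p=aq$. Then $p'=Sq$, and the generator is
$$L=a\partial^2+S\partial=q^{-1}\partial\,p\,\partial .$$
We denote by $P_t(x,y)$ the transition density and by $P_t$ its operator, and we set $P=P_\delta$. The scalar product of $L_2(q)$ is $\langle\cdot,\cdot\rangle$. The stationary density of two consecutive observations, $\mu(x,y)=q(x)P(x,y)$, is symmetric. We write $\mu(g)=\iint g\mu$, and $\mu_n(g)$ for the average of $g$ over $n$ consecutive pairs of a stationary chain. Put
$$\nu(x,y)=h^{-1}e^{-|y-x|/h-|y|},\qquad\|g\|_\nu^2=\iint|g|^2\nu .$$
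By Lemma A.1,
$$\mu+\delta\,q(x)(\partial_xP)^2/P\le C\nu .\tag{2.2}$$

An *instrument* is a complex function $F(x,y)=-F(y,x)$ such that $F,F_x,F_{xx}$ are continuous and grow at most polynomially. For an instrument we define
$$[F]=\|(1+|x|)F_x\|_\nu+h\|F_{xx}\|_\nu,\qquad g_F=\tfrac12(L_x-L_y)F,\qquad g_F^\circ(x)=\int g_FP\,dy,$$
$$A_F(x)=\int F_xP\,dy,\qquad B_F(x)=\int F_{xx}P\,dy,\qquad D_F(x)=\int(F_xP-F\partial_xP)\,dy,$$
and the seminorm $\mathbf V$ given by
$$\mathbf V^2(F)=\delta\mu(|g_F|^2)+2\delta\langle g_F^\circ,(1-P)^{-1}g_F^\circ\rangle .$$
Let $\varkappa(t)=1/(1-t)+1/\ln t$, extended by continuity to $[0,1]$.

**Proposition 2.1** *Every instrument satisfies $\mu(g_F)=\mu(L_xF)=0$ and $n\delta\,\mathbf E|\mu_n(g_F)|^2\le\mathbf V^2(F)$. Moreover,*
$$\mathbf V^2(F)\le\delta\mu(|g_F|^2)+2\delta\langle g_F^\circ,\varkappa(P)g_F^\circ\rangle+\frac12\int p|D_F|^2dx\le C[F]^2.\tag{2.3}$$

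***Proof*** The function $g_F$ is the symmetrisation of $L_xF$, so the two have the same mean. The forward and backward equations give $\int(L_yF)P\,dy=\int FL_xP\,dy$. Hence
$$2g_F^\circ=\int(PL_xF-FL_xP)\,dy=q^{-1}(pD_F)',\tag{2.4}$$
and the mean is zero. By reversibility, the covariance at lag $l\ge1$ equals $\langle g_F^\circ,P^{l-1}g^\circ_F\rangle\ge0$. Summing over $l$ gives the variance bound.

On centred functions, $(1-P)^{-1}=\varkappa(P)+(-\delta L)^{-1}$. By (2.4),
$$\langle g_F^\circ,(-L)^{-1}g_F^\circ\rangle=\sup_u\frac{|\langle g_F^\circ,u\rangle|^2}{\int p|u'|^2}\le\frac14\int p|D_F|^2 .$$
This proves the first inequality in (2.3). The second follows from (2.2), the Cauchy–Schwarz inequality and Hardy's inequality $\|F\|_\nu\le2h\|F_x\|_\nu$, which applies because $F(y,y)=0$. □

We call $F$ *exact for $\phi$ at $\vartheta$* if $B_F\equiv0$ on $\mathbb R$ and $qA_F=\phi$ on $I$. Then, for any $\widetilde\vartheta\in\Theta$ with generator $\widetilde L$,
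$$\mu(\widetilde L_xF)=\int\big((\widetilde S-S)A_F+(\widetilde a-a)B_F\big)q\,dx=(\widetilde S-S,\phi).\tag{2.5}$$

Two facts allow us to construct exact instruments. First, adding $\int_y^xu$ to $F$ adds $u$ to $A_F$ and $u'$ to $B_F$. Second, let
$$Q(x,y)=p(x)\int_y^\infty\partial_xP(x,t)\,dt .$$
This kernel is symmetric and is positive near the diagonal, by Lemma A.1(v). If $F_{xy}$ is continuous with compact support, integration by parts gives
$$A_F'-B_F=\int F_x\partial_xP\,dy=\frac1p\int F_{xy}Q\,dy.\tag{2.6}$$

Put $\|\psi\|_h=\|\psi\|+h\|\psi'\|+h^2\|\psi''\|$.

**Proposition 2.2** *For every $\psi\in C^2(I)$ there is an instrument $F^\psi$, real if $\psi$ is real, such that $B_{F^\psi}\equiv0$, $A_{F^\psi}=\psi$ on $I$, and $[F^\psi]\le C\|\psi\|_h$. Its derivative $F^\psi_{xx}$ vanishes for $x$ outside a fixed compact set.*

***Proof*** Extend $\psi$ to a $C^2$ function near $I$ by the usual higher-order reflection, which is bounded in $L_2$, $H^1$ and $H^2$. With a fixed smooth cutoff $\chi_0$ equal to 1 on $I$, set
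$$\Psi=\chi_0\Big(p\psi-\int_{\mathbf x_0}^xp'\psi\Big),\qquad \Phi=\frac\Psi p+\int_{\mathbf x_0}^x\frac{\Psi p'}{p^2}.$$
Then $\Phi'=\Psi'/p$, and $\Phi=\psi$ on $I$. The $L_2(\mathbb R)$ norms of $\Psi,h\Psi',h^2\Psi''$ are at most $C\|\psi\|_h$.

Let $\eta=h^{-1}\eta_1(\cdot/h)$, where $\eta_1$ is a smooth even probability density on $[-1,1]$. Define
$$J(x,y)=(\Psi'(x)-\Psi'(y))\eta(x-y)+\int\Psi(z)\big(\eta'(x-z)\eta(y-z)-\eta(x-z)\eta'(y-z)\big)dz .$$
This function is antisymmetric and compactly supported, and it vanishes for $|x-y|>2h$. Also
$$\int J\,dy=\Psi'-\Psi'*\eta+\Psi*\eta'=\Psi'.$$
Put $F^0(x,y)=\int_{-\infty}^x\int_{-\infty}^yJ/Q$. By (2.6), $A_{F^0}'-B_{F^0}=\Phi'$. Therefore
$$F^\psi=F^0+\int_y^x(\Phi-A_{F^0})$$
satisfies $A_{F^\psi}=\Phi$ and $B_{F^\psi}=0$.

By Lemma A.1(v), $|J/Q|\le Ch|J|$ and $|\partial_x(J/Q)|\le C(h|J_x|+|J|)$. Hence
$$\sup_y\big(|F^0_x|+h|F^0_{xx}|\big)\le C\Big(h^2|\Psi''(x)|+h|\Psi'(x)|+\frac1h\int_{x-h}^{x+h}(|\Psi|+h|\Psi'|)\Big).$$
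The right side also bounds $|A_{F^0}|+h|B_{F^0}|$, and its $L_2$ norm is at most $C\|\psi\|_h$. Finally, $\Phi$ is constant on each side of a fixed compact set and $\int\nu\,dy\le Ce^{-|x|/2}$. This gives the bound on $[F^\psi]$. □

# 3 Regression model

We first define the noise level. Let $\varphi$ be the density of $Z\sim\mathcal N(0,1)$. For $c\in\mathbb R$, by continuity at $c=0$, put
$$\mathsf n(z)=\int_z^\infty\frac{\sin ct}{c}\varphi(t)\,dt,\qquad u_1=c\mathsf n+\mathsf n',\qquad u_2=\mathsf n''-c^2\mathsf n-2c\mathsf n',$$
$$\mathbf e(2c)=\min_{s\in\mathbb R}\int\frac{(u_1+su_2)^2}{\varphi}\,dz.\tag{3.1}$$
Here $u_1$ describes an oscillating perturbation of the drift and $u_2$ one of the diffusion coefficient. By Lemma A.2, $\mathbf e(0)=1$, $0<\mathbf e(w)<1$ for $w\ne0$, and $\mathbf e(w)\sim8/w^4$ at infinity. Set
$$\mathbf j(x)=\delta\int\frac{(\partial_xP(x,y))^2}{P(x,y)}dy,\qquad v(x,\omega)=\frac1{Tq(x)\,\mathbf j(x)\,\mathbf e(hb(x)\omega)},\qquad\mathbf v(\omega)=\int_Iv(x,\omega)\,dx.\tag{3.2}$$
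Thus $\mathbf j/\delta$ is the Fisher information of one transition about its starting point. As $\delta\to0$, $\mathbf j\to b^{-2}$. Lemmas A.1(vi) and A.2 give the following property.

**(V)** For $x$ in a compact set, $v(x,\omega)\asymp(1+\delta\omega^2)^2/T$. If $x$, $\ln|\omega|$ and $\vartheta$ (locally uniformly) change by $o(1)$, then $v$ changes by a factor $1+o(1)$.

If $\delta<T^{-3/7}$, we keep only every $\lceil T^{-3/7}/\delta\rceil$-th observation. So in the construction we assume
$$T^{-3/7}\le\delta\le1.\tag{3.3}$$

Let $m=2[\ln^2T]+1$. We divide the sample into $m$ pilot blocks and $m$ validation blocks, each of duration $T/\ln^3T+O(1)$, and one main block of duration $T(1-o(1))$. Each block is preceded by an unused gap of duration $\ln^2T+O(1)$. By Lemma A.1(iv), the joint law of the blocks is within $O(T^{-2})$, in total variation, of the law of independent stationary blocks. Our final estimator has bounded loss, so we work with the latter law.

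Put
$$d_T=T^{-0.395}\delta^{1/5},\qquad\tau_T=T^{-1/9}+d_T/\delta .$$
By (3.3), $\tau_T\to0$ and $d_T\tau_T=o(T^{-1/2})$.

**Proposition 3.1** *There is an estimator $\widehat\vartheta=(S_0+\widehat f,\widehat b)$, based on the pilot blocks and taking countably many values in $\Theta$, with the following properties. If $\widehat\mu$ is its pair density, the event*
$$\mathbf G=\Big\{\iint(\widehat\mu-\mu)^2/\nu\le d_T^2\Big\}$$
*has probability $1-O(T^{-2})$. On $\mathbf G$, for every compact set $K$,*
$$\sup|\widehat f-f|+h^{-1}\sup_K|\widehat a-a|\le C_K\tau_T.\tag{3.4}$$

The proof is in Appendix A.3. Hats will denote objects computed from $\widehat\vartheta$. Given a main or validation block of $n$ pairs and an instrument $F$ exact for $\phi$ at $\widehat\vartheta$, we estimate $(f,\phi)$ by
$$\widehat\theta(\phi)=(\widehat f,\phi)-\mu_n(\widehat g_F).\tag{3.5}$$
In the rest of this section, expectations are conditional on the pilot blocks, and $\mathbf V$ and $\mathbf v$ refer to the true $\vartheta$.

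**Proposition 3.2** *Suppose that $F_{xx}=0$ for $x$ outside a fixed compact set. On $\mathbf G$, the error $\zeta=\widehat\theta(\phi)-(f,\phi)$ satisfies*
$$|\mathbf E\zeta|=o(T^{-1/2})[F],\qquad(n\delta\,\mathbf E|\zeta|^2)^{1/2}\le\mathbf V(F)+o(1)[F].$$

***Proof*** Let $g=(\widehat L_x-L_x)F$, and let $g^s$ be its symmetrisation. By (3.4), $\|g\|_\nu\le C\tau_T[F]$. By (2.5) at $\widehat\vartheta$, we have $\widehat\mu(g)=(\widehat f-f,\phi)$. Hence
$$\zeta=-\mu_n(g_F)-(\mu_n-\mu)(g^s)+(\widehat\mu-\mu)(g).$$
The first term is covered by Proposition 2.1. The second is centred and, by the spectral gap, has variance at most $C\mu(|g|^2)/(n\delta)$. The third is bounded by $Cd_T\tau_T[F]$. □

**Proposition 3.3** *Fix $\varepsilon>0$. For each $\omega\ge0$ one can construct from $\widehat\vartheta$ an instrument $F_\omega$, exact for $e^{\mathrm i\omega x}$ at $\widehat\vartheta$, such that $[F_\omega]\le C_\varepsilon(1+\delta\omega^2)$ and $(F_\omega)_{xx}=0$ for $x$ outside a compact set $K_\varepsilon$. On $\mathbf G$, for all large $T$,*
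$$\mathbf V^2(F_\omega)\le(1+\varepsilon)T\mathbf v(\omega)\qquad\text{for all }\omega\ge\ln T .$$

This is proved in Sect. 6. Let $\omega_j=2\pi j/|I|$ and $\theta_j=(f,e^{\mathrm i\omega_jx})$ for $j\in\mathbb Z$. For $j\ge0$, define $\widehat\theta_j$ by (3.5) with the main block and the instrument $F_{\omega_j}$. Let $\widehat\theta_{-j}$ be its complex conjugate. On $\mathbf G$ we obtain the regression model
$$\widehat\theta_j=\theta_j+\zeta_j,\qquad|\mathbf E\zeta_j|^2=o(\mathbf v(\omega_j)),\qquad\frac{\mathbf E|\zeta_j|^2}{\mathbf v(\omega_j)}\le\begin{cases}1+\varepsilon+o(1),&|\omega_j|\ge\ln T,\\ C_\varepsilon,&|\omega_j|<\ln T,\end{cases}\tag{3.6}$$
uniformly in $j$.

# 4 Model selection

Let $\Lambda$ be the family of Pinsker weights
$$\lambda(j)=\big(1-(|\omega_j|/\Omega)^l\big)_+,\qquad l,\Omega\in\{1,\dots,[T]\}.$$
For $\lambda\in\Lambda$ with cutoff $\Omega=\Omega_\lambda$, set
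$$\widehat f_\lambda(x)=\frac1{|I|}\sum_j\lambda(j)\widehat\theta_je^{-\mathrm i\omega_jx},\qquad\operatorname{pen}(\lambda)=\frac{(1+\delta\Omega_\lambda^2)^2\ln^6T}T .$$
For a real trigonometric polynomial $\phi$, compute (3.5) on each validation block, using the instrument $F^{\phi/\widehat q}$ of Proposition 2.2 at $\widehat\vartheta$. Let $\widetilde\theta(\phi)$ be the median of these $m$ values. Put
$$\mathcal J(\lambda,\lambda')=\|\widehat f_\lambda\|^2-\|\widehat f_{\lambda'}\|^2-2\widetilde\theta(\widehat f_\lambda-\widehat f_{\lambda'})+\operatorname{pen}(\lambda)-\operatorname{pen}(\lambda'),$$
$$\Delta(\lambda,\lambda')=\|\widehat f_\lambda-\widehat f_{\lambda'}\|^2+\operatorname{pen}(\lambda)+\operatorname{pen}(\lambda'),\qquad\rho=1/\ln T .$$
Let $\widehat\lambda$ be the first $\lambda$, in a fixed ordering, such that
$$\mathcal J(\lambda,\lambda')\le\rho\Delta(\lambda,\lambda')\quad\text{for all }\lambda'\in\Lambda.\tag{4.1}$$
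If there is none, take the first element of $\Lambda$. The estimator $\widehat S_{R,\varepsilon}$ is $S_0$ plus the projection of $\widehat f_{\widehat\lambda}$ on the ball $\{\|f\|^2\le R\}$.

***Remark 4.1*** The procedure uses the centre $S_0$ of the class and the bounds in (2.1). The sequential procedure of Galtchouk and Pergamenshchikov (2022) does not involve $S_0$. Here the equations $\mu(g_F)=0$ are unchanged when $L$ is multiplied by a constant, and the equality $S=S_0$ outside $I$ fixes this constant.

# 5 Main results

**Oracle inequality.**

**Theorem 5.1** *For all $R,\varepsilon>0$ there is $T_0(R,\varepsilon)$ such that, for $T\ge T_0$, all steps (3.3) and all $\vartheta\in\Theta_{2,R}$,*
$$\mathcal R_\vartheta(\widehat S_{R,\varepsilon})\le(1+2\varepsilon)\min_{\lambda\in\Lambda}\Big\{\frac1{|I|}\sum_j\Big((1-\lambda(j))^2|\theta_j|^2+\lambda^2(j)\mathbf v(\omega_j)\Big)+3\operatorname{pen}(\lambda)\Big\}.$$

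Choose $T_i\uparrow\infty$ with $T_i\ge T_0(i,1/i)$. Define $\widehat S_*=\widehat S_{i,1/i}$ for $T_i\le T<T_{i+1}$. This estimator does not depend on $k$, $r$ or $b$.

**Adaptive efficiency.** With $\mathbf v$ from (3.2), computed for the original step (1.2), put
$$\mathcal R_T^*(\vartheta)=\min_{\Omega>0}\Big\{\frac r{\Omega^{2k}}+\frac1\pi\int_0^\Omega\big(1-(\omega/\Omega)^k\big)^2\mathbf v(\omega)\,d\omega\Big\}.\tag{5.1}$$
In the following statements $k\ge2$ is an integer, $r>0$, and $\delta_T\in(0,1]$ is arbitrary. Infima are over all estimators based on (1.2).

**Theorem 5.2** *Let $b_0$ satisfy (2.1) with strict inequalities. For $\epsilon>0$, let $\mathcal U$ be the set of $\vartheta\in\Theta_{k,r}$ with $\sup|S-S_0|+\sup|b-b_0|\le\epsilon$. Then*
$$\liminf_{T\to\infty}\ \inf_{\widehat S}\ \sup_{\vartheta\in\mathcal U}\frac{\mathcal R_\vartheta(\widehat S)}{\mathcal R^*_T(\vartheta)}\ge1 .$$

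**Theorem 5.3** *The estimator $\widehat S_*$ satisfies*
$$\limsup_{T\to\infty}\ \sup_{\vartheta\in\Theta_{k,r}}\frac{\mathcal R_\vartheta(\widehat S_*)}{\mathcal R_T^*(\vartheta)}\le1 .$$

Together they give the main result.

**Theorem 5.4** *For every sequence of steps $\delta_T\in(0,1]$, every integer $k\ge2$ and every $r>0$,*
$$\lim_{T\to\infty}\inf_{\widehat S}\sup_{\vartheta\in\Theta_{k,r}}\frac{\mathcal R_\vartheta(\widehat S)}{\mathcal R_T^*(\vartheta)}=\lim_{T\to\infty}\sup_{\vartheta\in\Theta_{k,r}}\frac{\mathcal R_\vartheta(\widehat S_*)}{\mathcal R_T^*(\vartheta)}=1 .$$

To evaluate (5.1), recall the classical quantities
$$\iota_k=\frac{2k}{2k+1},\qquad l_*=(2k+1)r^{1-\iota_k}\Big(\frac k{\pi(k+1)(2k+1)}\Big)^{\iota_k},\qquad\mathbf J_\vartheta=\int_I\frac{b^2}q\,dx .$$

**Corollary 5.5** *The asymptotics in (i) and (ii) are uniform on $\Theta_{k,r}$.*

*(i) If $\delta T^{2/(2k+1)}\to\delta_*\in[0,\infty)$, then*
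$$T^{\iota_k}\mathcal R_T^*(\vartheta)\to\min_{\Omega>0}\Big\{\frac r{\Omega^{2k}}+\frac1\pi\int_0^\Omega\!\!\int_I\frac{(1-(\omega/\Omega)^k)^2\,b^2(x)}{q(x)\,\mathbf e(\sqrt{\delta_*}\,b(x)\omega)}\,dx\,d\omega\Big\}.$$
*This limit equals $l_*\mathbf J_\vartheta^{\iota_k}$ if $\delta_*=0$ and is strictly larger otherwise.*

*(ii) If $\delta T^{2/(2k+1)}\to\infty$, in particular if $\delta$ is fixed, then*
$$\mathcal R_T^*(\vartheta)\sim\frac{2k+5}5\,r^{\frac5{2k+5}}\Big(\frac{k\,\mathbf K_{\vartheta,\delta}}{\pi(k+5)(2k+5)}\cdot\frac{\delta^2}T\Big)^{\frac{2k}{2k+5}},\qquad\mathbf K_{\vartheta,\delta}=\int_I\frac{b^4}{8q\,\mathbf j}\,dx .$$
*If in addition $\delta\to0$, then $\mathbf K_{\vartheta,\delta}\to\int_Ib^6/(8q)\,dx$.*

*(iii) An estimator with $\limsup_TT^{\iota_k}\sup_{\Theta_{k,r}}\mathbf J_\vartheta^{-\iota_k}\mathcal R_\vartheta(\widehat S)\le l_*$ exists if and only if $\delta T^{2/(2k+1)}\to0$. In that case $\widehat S_*$ is one.*

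***Remark 5.1*** The bound in (iii) is the one proved by Galtchouk and Pergamenshchikov (2022) with $N\gg T^2\ln T$ observations. Thus $N\gg T^{1+2/(2k+1)}$ is necessary and sufficient for it.

***Remark 5.2*** Keeping $b$ fixed corresponds to $s=0$ in (3.1). The integral is then equivalent to $4/w^2$ instead of $8/w^4$ (see the proof of Lemma A.2). So the rate and the constant in (ii) are effects of the unknown diffusion coefficient.

***Remark 5.3*** By Parseval's identity, Theorem 5.4 also applies to the coefficient sequence of the drift in any orthonormal basis of $L_2(I)$. This covers the infinite-dimensional "big data" formulation of the cited paper.

# 6 Properties of the model (3.6)

## 6.1 A Gaussian identity

Denote the scalar product and norm of $L_2(dz/\varphi)$ by $(\cdot,\cdot)_\varphi$ and $|\cdot|_\varphi$. Let $s_c$ be the minimiser in (3.1). Define the odd function $G=G_c$ by
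$$G'=-\frac{\mathsf n+(s_c/c)(\mathsf n''-c^2\mathsf n)}{\mathbf e(2c)\,\varphi}.$$
By Lemma A.2, $G$ is smooth in $(c,z)$, and its derivatives grow polynomially in $z$, locally uniformly in $c$. Put
$$H_1=e^{\mathrm icz}(\mathrm icG-G'),\qquad H_2=2\mathrm icH_1-H_1'=e^{\mathrm icz}(G''-2\mathrm icG'-c^2G),\qquad\gamma=\mathbf E\,G'(Z)\cos cZ .$$

**Lemma 6.1** *With all functions evaluated at $Z$,*
$$\mathbf EH_1=1,\quad\mathbf EH_2=0,\quad\mathbf EZH_1=2\mathrm ic,\quad\mathbf E\big(ZH_2+(Z^2-1)H_1\big)=(2\mathrm ic)^2,\tag{6.1}$$
$$c^2\mathbf EG'^2+\frac{2c^2\gamma^2}{1-e^{-2c^2}}=\frac1{\mathbf e(2c)}.\tag{6.2}$$

***Proof*** By continuity we may assume $c\ne0$. Let
$$u=\frac{u_1+s_cu_2}{\mathbf e(2c)}=-c\varphi G'+\beta_c\mathsf n',\qquad\beta_c=\frac{1-2cs_c}{\mathbf e(2c)}.$$
Then $(u,u_1)_\varphi=1$, $(u,u_2)_\varphi=0$ and $|u|_\varphi^2=1/\mathbf e(2c)$. Integration by parts shows that $\int u_i(\cos cz+\sin cz)\,dz=0$ for $i=1,2$. Apply this to $u$, using parity and $\varphi\sin cz=-c\mathsf n'$. The result is $\gamma=-\beta_c|\mathsf n'|_\varphi^2$. In the same way,
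$$\mathbf EH_1=-c^2\!\int G'\mathsf n-\gamma=(u,u_1)_\varphi,\qquad\mathbf EH_2=\mathrm ic\Big(\int G'(\mathsf n''-c^2\mathsf n)-2\gamma\Big)=-\mathrm i(u,u_2)_\varphi .$$
The last two identities in (6.1) follow by Gaussian integration by parts from $H_2=2\mathrm icH_1-H_1'$. Finally, $|u|^2_\varphi=c^2\mathbf EG'^2+\gamma^2/|\mathsf n'|_\varphi^2$ and $|\mathsf n'|_\varphi^2=(1-e^{-2c^2})/(2c^2)$. □

## 6.2 Proof of Proposition 3.3

The instruments are built from $\widehat\vartheta$, and we omit the hats. The true parameter enters only in the computation of $\mathbf V$. For $\omega<\ln T$ we use Proposition 2.2. Let now $\omega\ge\ln T$ and $w=h\omega$.

Take a smooth compactly supported $\chi$ with $\mathbf 1_I\le\chi\le1$. By (V), we can choose it so that $\int\chi^2v\,dx/\mathbf v(\omega)$ is uniformly as close to 1 as we wish.

Given a compactly supported instrument $F^0\in C^2$, we complete it as follows:
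$$U=\int_{-\infty}^xB_{F^0},\qquad\Phi=A_{F^0}-U,\qquad\psi=e^{\mathrm i\omega x}/q-\Phi,\qquad F_\omega=F^0-\int_y^xU+F^\psi .$$
Then $F_\omega$ is exact for $e^{\mathrm i\omega x}$, $\Phi'=\int F^0_x\partial_xP\,dy$, and
$$[F_\omega-F^0]\le C\big(\sup|U|+h\sup|B_{F^0}|+\|\psi\|_h\big).\tag{6.3}$$
Recall that $\mathbf V\le C[\,\cdot\,]$ and $T\mathbf v\asymp(1+w^2)^2$. So it suffices to find $F^0$ with $[F^0]\le C(1+w^2)$ and the required variance, for which (6.3) is small compared with $1+w^2$.

*Case 1: $w\ge w_*$, where $w_*$ is a large constant.* Let $\mathsf l=\partial_x\ln P$. Let $\xi=\xi_0((y-x)/(z_*h))$, where $\xi_0$ is a smooth compactly supported function with $\mathbf 1_{[-1,1]}\le\xi_0\le1$. Put
$$\bar{\mathsf l}(x)=\frac{\int\xi\,\mathsf lP\,dy}{\int\xi P\,dy},\qquad\mathbf j_*(x)=\delta\int\xi(\mathsf l-\bar{\mathsf l})^2P\,dy,\qquad\Gamma(x,y)=\frac{\delta\chi(x)\,\xi\,(\mathsf l-\bar{\mathsf l})}{q(x)\mathbf j_*(x)}.$$
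By Lemma A.1(ii) and (vi), we can fix $z_*$ so that $\mathbf j_*/\mathbf j$ is uniformly as close to 1 as we wish. We have
$$\int\Gamma P\,dy=0,\qquad\int\Gamma\partial_xP\,dy=\frac\chi q,\qquad\int\Gamma^2P\,dy\le\frac{\delta\chi^2}{q^2\mathbf j_*}.\tag{6.4}$$
Lemma A.1(i) gives $\partial_x^i\partial_y^l\Gamma=O(h^{1-i-l})$ for $i+l\le2$. Take
$$F^0=e^{\mathrm i\omega x}\Gamma(x,y)-e^{\mathrm i\omega y}\Gamma(y,x).$$
It is supported in $|x-y|\le Ch$, and
$$F^0=O(h),\qquad|F_x^0|+h|F^0_{xy}|=O(w),\qquad hF^0_{xx}=-w^2e^{\mathrm i\omega x}\Gamma/h+O(w).$$
By (6.4), the functions $A_{F^0}$, $hB_{F^0}$ and $h\Phi'$ are $O(w)$, and $h^2\Phi''=-w^2e^{\mathrm i\omega x}\chi/q+O(w)$. Since $F^0_{xy}Q$ is antisymmetric, (2.6) gives
$$\int_{-\infty}^xp\Phi'=\iint_{s<x<t}F^0_{xy}(s,t)Q(s,t)\,ds\,dt=O(w).$$
An integration by parts now shows that $\Phi=O(w)$, and hence $U=O(w)$. So the right side of (6.3) is $O(w)$.

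Next, $D_{F^0}=O(w)$ under any parameter in $\Theta$, and
$$hg_{F^0}=-\frac{w^2}{2h}\big(a(x)e^{\mathrm i\omega x}\Gamma(x,y)+a(y)e^{\mathrm i\omega y}\Gamma(y,x)\big)+O(w).$$
Terms that oscillate in $y$ gain a factor $O(1/w)$ on integration by parts. Under $\widehat\vartheta$, (6.4) therefore gives $hg^\circ_{F^0}=O(w)$ and
$$\delta\mu(|g_{F^0}|^2)\le w^4\int\frac{b^4\chi^2}{8q\,\mathbf j_*}\,dx+O(w^3).$$
On $\mathbf G$ we have $\iint|\widehat\mu-\mu|\to0$ and (3.4), while $hg_{F^0}/w^2$ is bounded. So passing to the true parameter changes $\delta\mu(|g_{F^0}|^2)$ and $\delta\int|g^\circ_{F^0}|^2q$ by $o(w^4)$. Now use (2.3), (V) and $\mathbf e(w)\sim8/w^4$. The assertion follows for $w\ge w_*$, once $w_*$ is fixed large enough.

*Case 2: $w<w_*$.* Here $h\le w_*/\ln T\to0$. Put $c(x)=wb(x)/2$ and $\bar x=(x+y)/2$. Take
$$F^0=h\chi(x)\chi(y)e^{\mathrm i\omega\bar x}\,\frac{b(\bar x)}{q(\bar x)}\,G_{c(\bar x)}\Big(\frac{y-x}{hb(\bar x)}\Big).$$
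Write $y=x+hb(x)z$, $c=c(x)$, $b=b(x)$ and $\mathcal E=\chi^2(x)e^{\mathrm i\omega x}/q(x)$. Up to errors $O(h(1+|z|)^C)$,
$$\frac{F^0}{hb}=\mathcal Ee^{\mathrm icz}G,\qquad F^0_x=\mathcal EH_1,\qquad hbF^0_{xx}=\mathcal EH_2,\qquad hg_{F^0}=-\mathrm ibc\,\mathcal Ee^{\mathrm icz}G'.\tag{6.5}$$
Since $b$ and $q$ have bounded second derivatives, the third relation can be expanded one step further:
$$hbF^0_{xx}=\mathcal EH_2(z)+he^{\mathrm i\omega x}H_3(x,z)+O(h^2(1+|z|)^C),$$
where $H_3$ and its first derivatives are $O((1+|z|)^C)$. For the diffusion started at $x$, the Itô–Taylor expansion reads
$$\frac{y_\delta-x}{hb(x)}=Z+h\Big(\frac{S(x)}{b(x)}+\frac{b'(x)}2(Z^2-1)\Big)+O(h^2)$$
in every moment norm, with $Z=W_\delta/h$.

As $\mathbf EH_2(Z)=0$, these expansions give $B_{F^0}=e^{\mathrm i\omega x}B_1(x)+O(h)$, where $B_1$ is compactly supported and uniformly Lipschitz. Hence $U=O(1/\omega+h)=o(1)$. By (6.5), Lemma A.1(iii) and (6.1),
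$$(hb)^l\Phi^{(l)}=(2\mathrm ic)^l\mathcal E+o(1),\qquad l=0,1,2 .$$
Since $2c=hb\omega$, we get $\|\psi\|_h=o(1)$. So (6.3) tends to zero.

By (3.4), the relations (6.5) also hold with the true coefficients, with errors $o(1)(1+|z|)^C$. Under the true parameter,
$$hg_{F^0}^\circ=-\mathrm ibc\gamma\,\mathcal E+o(1),\qquad D_{F^0}=\mathcal E\,\mathbf E\big(H_1-Ze^{\mathrm icZ}G\big)+o(1)=-2\gamma\mathcal E+o(1).$$
For uniformly Lipschitz $u$ with fixed compact support, $P(ue^{\mathrm i\omega x})=e^{-2c^2}ue^{\mathrm i\omega x}+o(1)$ in $L_2(q)$. Iterate this relation and approximate $\varkappa$ uniformly by polynomials. It follows that $\varkappa(P)$ acts on such functions as multiplication by $\varkappa(e^{-2c^2})$, up to $o(1)$. Then (2.3) and (6.2) give
$$\mathbf V^2(F^0)\le\int\frac{\chi^4b^2}q\Big(c^2\mathbf EG'^2+2c^2\gamma^2\varkappa(e^{-2c^2})+\gamma^2\Big)dx+o(1)=\int\frac{\chi^4b^2}{q\,\mathbf e(2c)}\,dx+o(1).$$
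Since $\mathbf j\to b^{-2}$, this is the required bound. □

# 7 Sharp information bound

Fix $\vartheta_0=(S_0,b_0)$ as in Theorem 5.2, with invariant density $q_0$. Fix also a phase $\beta$ and a smooth $\chi\ge0$, $\chi\not\equiv0$, supported in $I$. Let $\omega=\omega_T\to\infty$ and $w=h\omega$. We perturb $(S,a)$ in a direction $(\sigma,\alpha)$ of one of two types.

**(A)** If $w$ stays bounded, take
$$\sigma=\chi\cos(\omega x+\beta),\qquad\alpha=h\,b_0\,s_{wb_0/2}\,\chi\sin(\omega x+\beta).$$

**(B)** If $w\to\infty$, take
$$\sigma=\chi\big(\cos(\omega x+\beta)-\mathsf c\big),\qquad\alpha=\frac1{q_0}\int_{-\infty}^x\sigma q_0,$$
where the constant $\mathsf c=o(\omega^{-2})$ makes $\int\sigma q_0=0$. This direction preserves the invariant density $q_0$.

In both cases $\sigma$ and $\alpha$ are supported in $I$, and $\alpha^{(l)}=O(\omega^{l-1})$ for $l\le2$.

**Proposition 7.1** *Let $\vartheta_T\in\Theta$ tend uniformly to $\vartheta_0$. In case (B), assume that its invariant density is $q_0$. The Fisher information of the sample (1.2) at $\vartheta_T$ in the direction $(\sigma,\alpha)$ equals*
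$$\frac{1+o(1)}2\int\frac{\chi^2(x)}{v(x,\omega)}\,dx,$$
*where $v$ is computed at $\vartheta_0$.*

***Proof*** *Step 1: the derivative of the transition density.* Take $\phi,g\in C_c^\infty$. Write $U_t=P_t\phi$, $V_s=P_sg$ and $s=\delta-t$. Let $P^\epsilon_t$ correspond to $(S+\epsilon\sigma,a+\epsilon\alpha)$. Itô's formula gives
$$P^\epsilon g-Pg=\epsilon\int_0^\delta P_t^\epsilon(\alpha V_s''+\sigma V_s')\,dt .$$
So $M(x,y)=q(x)\,\partial_\epsilon P^\epsilon(x,y)|_{\epsilon=0}$ exists in the weak sense, and
$$\iint\phi(x)g(y)M=\int_0^\delta\!\!\int U_t(\alpha V_s''+\sigma V_s')\,q\,dz\,dt.\tag{7.1}$$
We shall represent $M$ by a continuous function, bounded locally uniformly in the parameter. Integration in $\epsilon$ then shows that the transition density is absolutely continuous in the parameter, with derivative $M/q$.

Dots denote time derivatives. Integrating the $t$-derivative of $sU_tV_s$ gives
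$$\int_0^\delta\dot U_tV_s\,dt=-U_0V_\delta+\frac1\delta\int_0^\delta\big(U_tV_s+t\dot U_tV_s+sU_t\dot V_s\big)dt.\tag{7.2}$$
The same holds with $V'$ in place of $V$, and with the roles of $U$ and $V$ exchanged.

For $\psi$ supported in $I$, let $\mathcal T[\psi]$ denote any finite signed sum of terms
$$\frac1\delta\int_0^\delta\!\!\int\psi(z)q(z)\,\mathcal D_1P_t(z,x)\,\mathcal D_2P_s(z,y)\,dz\,dt .$$
Here $\mathcal D_1=(h\partial_z)^i(t\partial_t)^j$ and $\mathcal D_2=(h\partial_z)^{i'}(s\partial_s)^{j'}$, with exponents in $\{0,1\}$. With $\mathcal G$ from Lemma A.1,
$$\int q(z)P_t(z,x)P_s(z,y)\,dz=\mu(x,y),\qquad\int_I\mathcal G_t(z,x)\mathcal G_s(z,y)\,dz\le C\nu(y,x).$$
By Lemma A.1(ii) and the Cauchy–Schwarz inequality, the inner integral in $\mathcal T[\psi]$ is at most
$$C\sup|\psi|\,\frac\delta{\sqrt{ts}}\sqrt{\mu(x,y)\nu(y,x)} .$$
Consequently
$$\mathcal T[\psi]^2/\mu\le C\sup|\psi|^2\,\nu(y,x).\tag{7.3}$$
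These bounds justify dominated convergence, first in $t/\delta$ and then in $(x,(y-x)/h)$.

*Step 2: case (A).* Here $h\to0$. We have $\alpha V''+\sigma V'=(\alpha/a)\dot V+(\sigma-\alpha S/a)V'$. By (7.1) and (7.2),
$$M=-(\alpha/a)(y)\,\mu+\mathcal T[\alpha/a]+\mathcal T[h(\sigma-\alpha S/a)].$$
Hence $M^2/\mu\le C\delta\nu(y,x)$.

Put $y=x+hb(x)z$ and $c=wb(x)/2$. By Lemma A.1(iii), for fixed $(x,z)$ we may replace the diffusion by Brownian motion and freeze the non-oscillating factors at $x$. The error in $M$ is $o(1)$. For standard Brownian motion on $[0,1]$, the perturbation $e^{2\mathrm icz}\partial_z^l$ of the generator changes the transition density from 0 at the rate $(-1)^l\mathsf m^{(l)}$, where
$$\int\mathsf m(z)e^{\mathrm i\xi z}dz=\int_0^1e^{-t(\xi+2c)^2/2-(1-t)\xi^2/2}dt=\frac{e^{-\xi^2/2}-e^{-(\xi+2c)^2/2}}{2c(\xi+c)}.$$
Thus $\mathsf m=e^{\mathrm icz}\mathsf n$, and
$$M=-\frac{q\chi}{b^2}(x)\operatorname{Re}\Big(e^{\mathrm i(\omega x+\beta)}(\mathsf m'+\mathrm is_c\mathsf m'')(z)\Big)+o(1).$$
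The real and imaginary parts of $e^{-\mathrm icz}(\mathsf m'+\mathrm is_c\mathsf m'')$ are the odd and even parts of $u_1+s_cu_2$. Therefore $\int|\mathsf m'+\mathrm is_c\mathsf m''|^2/\varphi=\mathbf e(2c)$. Dominated convergence, the Riemann–Lebesgue lemma in $x$ and $\mathbf j\to b^{-2}$ give
$$\iint\frac{M^2}\mu=(1+o(1))\frac\delta2\int\chi^2q\,\mathbf j\,\mathbf e(wb)\,dx.\tag{7.4}$$

*Step 3: case (B).* Now $q=q_0$ and $\sigma q=(\alpha q)'$. So (7.1) equals $-\int_0^\delta\!\int\alpha q\,U_t'V_s'$. We omit the argument $\omega x+\beta$ of the trigonometric functions. Two integrations by parts and the Riemann–Lebesgue lemma for $(\chi q_0)''$ give, uniformly in $x$,
$$\alpha q=\omega^{-1}\chi q\sin+\,\omega^{-2}(\chi q)'\cos+\,o(\omega^{-2}).$$
Hence $\alpha q/p^2=\Pi'+\mathsf r$, where $\sup|\mathsf r|=o(\omega^{-2})$ and
$$\Pi=-\frac{\chi q}{\omega^2p^2}\cos+\frac1{\omega^3}\Big(\frac{(\chi q)'}{p^2}+\Big(\frac{\chi q}{p^2}\Big)'\Big)\sin .$$
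Since $(pU')'=q\dot U$, we have $-\int\Pi'p^2U'V'=\int p\Pi(\dot UV'+U'\dot V)q$. By (7.2), with $\mathsf l=\partial_x\ln P$,
$$M=-\big((p\Pi)(x)\,\mathsf l(x,y)+(p\Pi)(y)\,\mathsf l(y,x)\big)\mu+\mathcal T[p\Pi/h]+\mathcal T[\mathsf rp^2/q].$$
In particular $M^2/\mu\le C\delta w^{-4}\nu(y,x)$.

Both $\mathcal T$ terms are $o(h/w^2)$ in $L_2(1/\mu)$. For the second this is (7.3). For the first, fix $x$, $(y-x)/h$ and $t/\delta$, and rescale the inner variable by $h$. The inner integral becomes a Fourier integral at frequency $w\to\infty$. After normalisation, its amplitude and the derivative of the amplitude are bounded in $L_1$, by Lemma A.1(i). So it tends to zero, and dominated convergence applies.

The two leading terms are asymptotically orthogonal in $L_2(1/\mu)$. Indeed, on $|x-y|\le z_*h$ an integration by parts in $y$ gains a factor $O(1/w)$. The remaining region contributes an arbitrarily small fraction for large $z_*$, by Lemma A.1(ii). Each leading term has squared norm $\delta^{-1}\int(p\Pi)^2q\,\mathbf j$. As $\mathbf j$ is equicontinuous,
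$$\iint\frac{M^2}\mu=\frac{1+o(1)}{\delta\omega^4}\int\frac{\chi^2q\,\mathbf j}{a^2}\,dx .$$
Because $\mathbf e(wb)\sim8/(wb)^4$, this is again (7.4).

*Step 4: the whole sample.* Let $\mathcal I(x)=q(x)^{-1}\int M^2/\mu\,dy$. In both cases $q\mathcal I\le C\delta(1+w)^{-4}e^{-|x|}$. The one-step scores are martingale differences, so the information equals $\sum_{j<N}\mathbf E\,\mathcal I(y_{j\delta})$.

The density of $y_t$ with respect to $q$ is $P_t(x,y_0)/q(y_0)$. By Lemma A.1(iv), it is at most $C(1+t^{-1/2})$ and tends to 1 locally uniformly as $t\to\infty$. So the sum equals $(1+o(1))N\iint M^2/\mu$. It remains to use (7.4) and (V). □

# 8 Proofs

Differentiating (5.1) shows that its minimiser $\Omega$ satisfies
$$r=\frac1\pi\int_0^\Omega\omega^k(\Omega^k-\omega^k)\mathbf v(\omega)\,d\omega,\qquad\mathcal R_T^*=\frac1\pi\int_0^\Omega\big(1-(\omega/\Omega)^k\big)\mathbf v(\omega)\,d\omega.\tag{8.1}$$
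By (V),
$$\Omega^{2k+1}(1+\delta\Omega^2)^2\asymp T,\qquad\mathcal R_T^*\asymp\Omega^{-2k}.\tag{8.2}$$
In particular $\Omega\ge T^{1/(2k+5)}/C$. Property (V) also shows that the integrals in (5.1) and (8.1) are equivalent to their Riemann sums with any fixed mesh.

## 8.1 Proof of Theorem 5.1

Condition on the pilot and main blocks, and suppose that $\mathbf G$ holds. For $\phi=\widehat f_\lambda-\widehat f_{\lambda'}$ we have
$$\|\phi/\widehat q\|_h\le C\big(1+\delta\max(\Omega_\lambda,\Omega_{\lambda'})^2\big)\|\phi\| .$$
Apply Propositions 2.1, 2.2 and 3.2 and Chebyshev's inequality. With probability at least $3/4$, the error on a given validation block is at most
$$C(\ln T)^{-3/2}\big(\operatorname{pen}(\lambda)+\operatorname{pen}(\lambda')\big)^{1/2}\|\phi\|\le\rho\Delta(\lambda,\lambda')/2$$
for large $T$. By Hoeffding's inequality, the median satisfies this bound for all pairs outside an event of probability $T^4e^{-m/8}=O(T^{-2})$.

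Put $\mathcal L(\lambda)=\|\widehat f_\lambda-f\|^2+\operatorname{pen}(\lambda)$. Outside that event,
$$|\mathcal J(\lambda,\lambda')-\mathcal L(\lambda)+\mathcal L(\lambda')|\le\rho\Delta(\lambda,\lambda')\le2\rho\big(\mathcal L(\lambda)+\mathcal L(\lambda')\big).$$
So a minimiser of $\mathcal L$ satisfies (4.1), and
$$\mathcal L(\widehat\lambda)\le\frac{1+4\rho}{1-4\rho}\min_\lambda\mathcal L(\lambda).$$
By (3.6), conditionally on the pilot blocks and on $\mathbf G$,
$$\mathbf E|\lambda(j)\widehat\theta_j-\theta_j|^2\le(1+o(1))(1-\lambda(j))^2|\theta_j|^2+\lambda^2(j)\big(\mathbf E|\zeta_j|^2+o(\mathbf v(\omega_j))\big).$$
Sum over $j$ and use Parseval's identity. The variance terms with $|\omega_j|<\ln T$ total at most $\operatorname{pen}(\lambda)$. The final projection does not increase the loss and bounds it by $4R$. So the exceptional events and the passage to independent blocks cost $O(T^{-2})\le\operatorname{pen}(\lambda)$. □

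## 8.2 Proof of Theorem 5.2

Compute $v$, $\mathbf v$ and $\Omega$ at $\vartheta_0=(S_0,b_0)$. Passing to a subsequence, we may assume that $h\Omega$ is bounded (case (A)) or tends to infinity (case (B)).

Fix $\varepsilon\in(0,1/2)$. Divide $I$ into equal cells $I_l$ of length $\ell$. By (V), we can fix $\ell$ so that $v(\cdot,\omega)$ varies by a factor at most $1+\varepsilon$ on each cell. Take smooth $0\le\chi_l\le1$, supported inside $I_l$, with $\int\chi_l>(1-\varepsilon)\ell$.

Let $\iota=(l,\omega,\beta)$ run over the cells, the frequencies $\omega\in(2\pi/\ell)\mathbb Z\cap[\varepsilon\Omega,\Omega)$ and the phases $\beta\in\{0,\pi/2\}$. The functions $\phi_\iota=\sqrt{2/\ell}\cos(\omega x+\beta)\mathbf 1_{I_l}$ are orthonormal. With the directions of Sect. 7 for $\chi=\chi_l$, put
$$(S,a)=(S_0,b_0^2/2)+\sqrt{2/\ell}\sum_\iota\theta_\iota(\sigma_\iota,\alpha_\iota).$$
We use the prior $\theta_\iota=t_\iota\xi_\iota$, where
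$$t_\iota^2=v_\iota\big((\Omega/\omega)^k-1\big),\qquad v_\iota=\frac1\ell\int_{I_l}v(x,\omega)\,dx .$$
The $\xi_\iota$ are i.i.d. with a compactly supported $C^1$ density, second moment at most $1-\varepsilon$ and Fisher information at most $1+2\varepsilon$. A smoothly truncated Gaussian density has these properties.

*Support of the prior.* By (8.2), $|\theta_\iota|\le C\Omega^{-k-1/2}$, and there are $O(\Omega)$ indices. So the perturbation of $S$ in $C^1$ and that of $a$ in $C^2$ are $O(\Omega^{3/2-k})=o(1)$. In particular $b\in\mathcal B$ for large $T$, and $\mathcal R^*_T(\vartheta)\sim\mathcal R_T^*(\vartheta_0)$. Leibniz's rule and orthogonality give
$$\sum_{i\le k}\|f^{(i)}\|^2\le(1+o(1))\sum_\iota\omega^{2k}\theta_\iota^2+o(1).$$
So the support lies in a fixed class $\Theta_{2,R}$. By (8.1), $\sum\omega^{2k}t_\iota^2\le r+o(1)$, and each term is $O(1/\Omega)$. By Hoeffding's inequality, the prior mass outside $\mathcal U$ is at most $e^{-\Omega/C}$.

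We may restrict attention to estimators with $\|\widehat S-S_0\|^2\le r$. Their maximal risk on $\mathcal U$ is at least the Bayes risk minus $o(\mathcal R_T^*)$.

*The Bayes risk.* We use the van Trees inequality (Gill and Levit 1995). For an affine function of a scalar parameter, it bounds the Bayes quadratic risk from below by the squared slope divided by the sum of the mean Fisher information and the prior information.

Apply it to $(f,\phi_\iota)$ as a function of $\theta_\iota$, conditionally on the other coordinates. The slope is $\ell^{-1}\int\chi_l+o(1)\ge1-\varepsilon$. Proposition 7.1 holds along arbitrary sequences, hence uniformly over $\iota$ and the support of the prior. It bounds the information by $(1+2\varepsilon)/v_\iota$. By Bessel's inequality, the Bayes risk is at least
$$\frac{(1-\varepsilon)^2}{1+2\varepsilon}\sum_\iota\frac1{v_\iota^{-1}+t_\iota^{-2}}=\frac{(1-\varepsilon)^2}{1+2\varepsilon}\sum_\iota v_\iota\big(1-(\omega/\Omega)^k\big).$$
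The last sum is a Riemann sum for the second integral in (8.1), restricted to $[\varepsilon\Omega,\Omega]$. By (V) it is at least $(1-C\varepsilon-o(1))\mathcal R^*_T(\vartheta_0)$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. □

## 8.3 Proof of Theorem 5.3 and Corollary 5.5

We begin with parts (i) and (ii) of the corollary, which concern only (5.1). In case (i), $\Omega\asymp T^{1/(2k+1)}$ by (8.2), and $\mathbf j\to b^{-2}$. Rescaling the frequencies gives the stated limit. In case (ii), (8.2) gives $\delta\Omega^2\to\infty$. So in (5.1) we may replace $\mathbf v(\omega)$ by $\mathbf K_{\vartheta,\delta}\delta^2\omega^4/T$.

For $\mathbf v(\omega)=\kappa\omega^{d-1}$, direct minimisation in (5.1) gives the value
$$\frac{2k+d}d\,r^{\frac d{2k+d}}\Big(\frac{k\kappa}{\pi(k+d)(2k+d)}\Big)^{\frac{2k}{2k+d}}.$$
Taking $d=1$ and $d=5$ gives the explicit constants. The strict inequality in (i) holds because $\mathbf e(w)<1$ for $w\ne0$.

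We now prove Theorem 5.3, first under (3.3). For $f\in W^0_{k,r}$ the derivatives of order less than $k$ vanish at the ends of $I$. Hence $|I|^{-1}\sum\omega_j^{2k}|\theta_j|^2\le r$. In Theorem 5.1 take the weight with exponent $k$ and cutoff $\lceil\Omega\rceil$. Its bias term is at most $r\Omega^{-2k}$. Its variance term is equivalent to the integral term in (5.1). By (8.2), its penalty is $O(\mathcal R_T^*\ln^6T/\Omega)=o(\mathcal R_T^*)$. This gives the assertion.

If $\delta<T^{-3/7}$, the step after thinning is at most $2T^{-3/7}$. Since $3/7>2/(2k+1)$, part (i) shows that thinning changes $\mathcal R_T^*$ by a factor $1+o(1)$. Theorem 5.3 follows.

Sufficiency in (iii) follows from Theorem 5.3 and (i). For necessity, take a subsequence along which $\delta T^{2/(2k+1)}$ has a limit in $(0,\infty]$. By (i) or (ii), along it
$$\liminf T^{\iota_k}\mathbf J_{\vartheta_0}^{-\iota_k}\mathcal R_T^*(\vartheta_0)>l_* .$$
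By (V), this holds uniformly on a small neighbourhood of $\vartheta_0$. Apply Theorem 5.2 to that neighbourhood. □

# Conclusion

Formula (5.1) is the exact asymptotic minimax risk for the drift, with unknown diffusion coefficient, for every bounded observation step. One procedure attains it for all $k\ge2$ and $r>0$. The step enters through the Fisher information $\mathbf j$ of the transition density and through the universal function $\mathbf e$, which measures the information left after the diffusion coefficient is eliminated. The continuous-time Pinsker constant is recovered exactly when $\delta=o(T^{-2/(2k+1)})$.

# A Appendix

## A.1 Properties of the transition density

On $\Theta$ the drifts are uniformly Lipschitz. From $p'/p=S/a$ we get
$$e^{-Cx^2}/C\le q\le Ce^{-x^2/C},\qquad|q'|+|q''|\le C(1+x^2)q .$$
We use the two-sided bound of Delarue and Menozzi (2010); see also Menozzi et al. (2021, Theorem 1.2 and Remark 1.3). Let the drift be Lipschitz, with flow $\mathsf x_t(x)$. Let the diffusion coefficient be bounded, Lipschitz and bounded away from zero. Then, for $t\le2$,
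$$C^{-1}t^{-1/2}e^{-C|y-\mathsf x_t(x)|^2/t}\le P_t(x,y)\le Ct^{-1/2}e^{-|y-\mathsf x_t(x)|^2/(Ct)},\tag{A.1}$$
where $C$ depends only on the bounds for the coefficients.

Below, $\mathcal G_t(x,y)$ stands for $Ct^{-1/2}\exp(C|x|-\kappa|y-x|/\sqrt t)$. The constant $\kappa$ may be taken arbitrarily large, with $C=C(\kappa)$.

**Lemma A.1** *The following hold uniformly on $\Theta$.*

*(i) For $t\le1$, $i\le3$ and $l,j\le2$, we have $|\partial_x^i\partial_y^l\partial_t^jP_t|\le t^{-(i+l)/2-j}\mathcal G_t$. Also $P\ge1/(Ch)$ when $x$ and $(y-x)/h$ are bounded.*

*(ii) For $t\le1$ and $i,j\in\{0,1\}$, we have $|\partial_x^i\partial_t^jP_t|^2\le t^{-i-2j}P_t\,\mathcal G_t$.*

*(iii) As $\delta\to0$, with $b=b(x)$,*
$$hb\,P_{s\delta}(x+hbz',x+hbz)\to s^{-1/2}\varphi\big((z-z')/\sqrt s\big).$$
*The convergence is locally uniform in $x,z,z'\in\mathbb R$ and $s\in(0,1]$, and it extends to the derivatives $\partial_{z'}^i\partial_s^j$ with $i\le2$, $j\le1$.*

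*(iv) The spectral gap of $-L$ is at least $1/C$. For all $t>0$, $P_t\le C(1+t^{-1/2})$ and*
$$|P_t(x,y)/q(y)-1|\le Ct^{-1/2}e^{-t/C}\big(q(x)q(y)\big)^{-1/2}.$$

*(v) The kernel $Q$ is symmetric. On compact sets $|Q|+h|\partial_xQ|\le C/h$, and $Q\ge1/(Ch)$ when $|x-y|\le2h$.*

*(vi) On compact sets $\mathbf j\asymp1$, and $\mathbf j\to b^{-2}$ as $\delta\to0$. If $x$ and $\vartheta$ (locally uniformly) change by $o(1)$, then $\mathbf j$ changes by $o(1)$, uniformly in $\delta$.*

***Proof*** (i) Since $|\mathsf x_t(x)-x|\le Ct(1+|x|)$, (A.1) gives $P_t\le\mathcal G_t$ and the lower bound. Apply interior Schauder estimates to the backward equation on cylinders whose radius is a small multiple of $\min(\sqrt t,1/(1+|x|))$. After rescaling, the coefficients there are uniformly bounded and Lipschitz. Time derivatives solve the same equation. The third $x$-derivative is obtained by differentiating $a\partial_x^2P_t=\partial_tP_t-S\partial_xP_t$.

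By symmetry, $\partial_x^i\partial_t^jP_t(x,y)/q(y)$ solves the backward equation in $(t,y)$. The same argument applies to it, because $q$ varies by a bounded factor on these cylinders. Powers of $1+|x|$ and $1+|y|$ are absorbed in $\mathcal G_t$.

(ii) Suppose that $0\le u\le A$ and $|u''|\le A/\ell^2$ on $[-\ell,\ell]$. Taylor's formula at $\pm\ell\sqrt{u(0)/A}$ gives Glaeser's inequality $u'(0)^2\le4u(0)A/\ell^2$. Together with (i), this settles the case $i+j\le1$. For the mixed derivative write
$$\partial_x\partial_tP_t(x,y)=\int\partial_xP_{t/2}(x,z)\,\partial_sP_s(z,y)\big|_{s=t/2}\,dz .$$
Apply the first-order bounds and the Cauchy–Schwarz inequality. Take $\kappa$ in the first factor large enough to absorb the factor $e^{C|z|}$ from the second.

(iii) By (i), the rescaled densities and the indicated derivatives are locally bounded and equicontinuous. The limit is identified by weak convergence of the rescaled diffusion to Brownian motion.

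(iv) By Muckenhoupt (1972), the Poincaré constant is at most $4\sup_{x>0}\int_x^\infty q\int_0^xp^{-1}$ plus the analogous expression for $x<0$. These are bounded, because $\operatorname{sign}(x)\,p'/p\le-1$ for large $|x|$. The bound on $P_t$ follows from (A.1) and the semigroup property.

The kernel $\mathsf k_t=P_t(x,y)/q(y)-1$ is positive semidefinite, and $\mathsf k_t(x,x)=\int\mathsf k_{t/2}^2(x,y)q(y)\,dy$. For $t\le1$ this diagonal is at most $Ct^{-1/2}/q(x)$. For $t>1$ it decays exponentially by the spectral gap. Now use $\mathsf k_t^2(x,y)\le\mathsf k_t(x,x)\mathsf k_t(y,y)$.

(v) The backward equation gives $Q(x,y)=-\partial_\delta\int_x^\infty\int_y^\infty\mu$, which is symmetric. The upper bounds follow from (i). Let $g$ be smooth with compactly supported $g'\ge0$. Differentiation of the stochastic flow gives
$$\int Qg'\,dy=p(x)(Pg)'(x)=p(x)\,\mathbf E_x\,g'(y_\delta)\exp\Big(\int_0^\delta\big(S'-\tfrac12b'^2\big)(y_t)\,dt+\int_0^\delta b'(y_t)\,dW_t\Big).$$
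By Girsanov's theorem, $Q$ is at least $p(x)/C$ times the transition density of the diffusion with drift $S+bb'$. This drift is Lipschitz, so (A.1) applies.

(vi) The upper bound follows from (ii). For the lower bound, $\mathbf j^{1/2}\ge h\int|\partial_xP|\,dy\ge hQ(x,x)/p(x)$. The limit as $\delta\to0$ follows from (iii), with domination by (ii).

For continuity, consider subsequences along which $\delta$, $x$ and $\vartheta$ converge. If $\delta\to0$, use the preceding limit. Otherwise $P$ and $\partial_xP$ converge, by (i) and the weak continuity of solutions of (1.1) in their coefficients. Dominated convergence applies again. □

## A.2 Properties of the function $\mathbf e$

**Lemma A.2** *The functions $\mathbf e$ and $s_c/c$ are smooth and even. We have $\mathbf e(0)=1$, $0<\mathbf e(w)<1$ for $w\ne0$, and $w^4\mathbf e(w)\to8$ as $w\to\infty$. All derivatives of $\mathsf n/\varphi$ in $(c,z)$ grow at most polynomially in $z$, locally uniformly in $c$.*

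***Proof*** The function $\mathsf n$ is even in $z$ and in $c$. For $z\ge0$,
$$\frac{\mathsf n(z)}{\varphi(z)}=\int_0^\infty e^{-zt-t^2/2}\,\frac{\sin c(z+t)}c\,dt,$$
which gives the growth bounds. Taking Fourier transforms shows that $u_1$ and $u_2$ are linearly independent for every $c$. So $\mathbf e$ is smooth and positive. By parity, $|u_1|_\varphi$ and $|u_2|_\varphi$ are even in $c$, while $(u_1,u_2)_\varphi$ is odd. Hence $s_c=-(u_1,u_2)_\varphi/|u_2|^2_\varphi$ is smooth and odd, and $\mathbf e$ is even. At $c=0$ we have $u_1=\varphi'$ and $u_2=\varphi''$, so $\mathbf e(0)=1$.

The Hermite expansion gives $|\mathsf n|_\varphi\le|\mathsf n'|_\varphi$. For $c\ne0$, therefore,
$$\mathbf e(2c)\le|u_1|^2_\varphi\le(1+c^2)\frac{1-e^{-2c^2}}{2c^2}<1 .$$
The last inequality is equivalent to $\tanh c^2<c^2$.

As $c\to\infty$, integration by parts gives
$$c\,\mathsf n=c^{-1}\varphi\cos cz-c^{-2}\varphi'\sin cz+O\big(c^{-3}(1+z^2)\varphi\big).$$
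Put $u_3=\mathsf n''+c^2\mathsf n=u_2+2cu_1$. In the norm $|\cdot|_\varphi$,
$$cu_1=\varphi(\cos cz-\sin cz)+O(1/c),\qquad cu_3=-2\varphi'\sin cz+O(1/c).$$
The Gram matrix of these two functions tends to $\operatorname{diag}(1,2)$. Since $u_1+su_2=(1-2cs)u_1+su_3$,
$$\mathbf e(2c)\sim c^{-2}\min_s\big((1-2cs)^2+2s^2\big)\sim\frac1{2c^4}.\qquad\square$$

## A.3 Proof of Proposition 3.1

*Estimation of $\mu$.* We use hyperbolic-cross smoothing. Let $(\psi_i)_{i\ge0}$ be even Littlewood–Paley kernels at frequencies $2^i/h$. Set
$$\mathcal K=\sum_{i+l\le j_*}\psi_i\otimes\psi_l,\qquad2^{j_*}\asymp(T/h)^{1/5}.$$
With $\|\cdot\|_1$ and $\|\cdot\|_2$ the norms on $\mathbb R^2$, we have $\|\mathcal K\|_1\le Cj_*^2$ and $\|\mathcal K\|_2\le Cj_*^22^{j_*/2}/h$. By Lemma A.1(i), $\|\partial_x^i\partial_y^l\mu\|_2\le Ch^{-i-l-1/2}$ for $i,l\le2$. Hence
$$h^{1/2}\|\mu-\mathcal K*\mu\|_2\le C\sum_{i+l>j_*}4^{-i-l}\le Cj_*4^{-j_*}.$$

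On a pilot block put $\widetilde\mu=\mathcal K*\mu_n$. In its integrated variance, each covariance at lag 0 or 1 is at most $\|\mathcal K\|_2^2$. At lag $l+1\ge2$, the two pairs have joint density $\mu(x,y)\mu(x',y')P_{l\delta}(y,x')/q(x')$. By Lemma A.1(iv) and Young's inequality, the integrated covariance is at most
$$C(l\delta)^{-1/2}e^{-l\delta/C}\|\mathcal K\|_1^2\iint\frac{\mu^2}{q(x)}\le\frac Ch(l\delta)^{-1/2}e^{-l\delta/C}\|\mathcal K\|_1^2 .$$
Summing over the lags and using (3.3), we get
$$h\,\mathbf E\|\widetilde\mu-\mu\|_2^2\le Cj_*^4\Big(2^{-4j_*}+\frac{2^{j_*}h+1}{n\delta}\Big)\le C(\ln T)^7(h/T)^{4/5}.$$

Take a countable subset of $\Theta$ whose pair densities are $L_2$-dense among all those of $\Theta$. Choose $\widehat\vartheta$ in it to minimise, up to $1/T$, the median of $h^{1/2}\|\widehat\mu-\widetilde\mu\|_2$ over the pilot blocks. Chebyshev's and Hoeffding's inequalities bound this median at the true parameter. Any two majorities of blocks intersect, so the triangle inequality gives
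$$h^{1/2}\|\widehat\mu-\mu\|_2\le C(\ln T)^4T^{-2/5}\delta^{1/5}$$
with probability at least $1-e^{-m/8}$. For every $\epsilon\in(0,1)$, Hölder's inequality and Lemma A.1(i) give
$$\iint(\widehat\mu-\mu)^2/\nu\le C_\epsilon\big(h\|\widehat\mu-\mu\|_2^2\big)^{1-\epsilon}.$$
Taking $\epsilon$ small proves the assertion about $\mathbf G$.

*Proof of (3.4).* Work on $\mathbf G$, and take $F=F^{\phi/q}$ at the true parameter. By (2.5) and $\widehat\mu(\widehat L_xF)=0$,
$$|(\widehat f-f,\phi)|=|(\mu-\widehat\mu)(\widehat L_xF)|\le Ch^{-1}d_T\|\phi\|_h.\tag{A.2}$$
By (3.3), $d_T/h\le T^{-1/4}$ and $d_T^{4/5}/h\le T^{-1/9}$.

Let $\eta_\ell$ be an even mollifier at scale $\ell$. Since $\widehat f-f$ is Lipschitz, (A.2) with $\phi=\eta_\ell(\cdot-x)$ and $\ell=T^{-1/9}$ gives
$$\sup|\widehat f-f|\le C\big(\ell+d_Th^{-1}\ell^{-1/2}+d_Th\,\ell^{-5/2}\big)\le CT^{-1/9}.$$
Next take $\phi=q\,(\mathbf 1_{(-\infty,x]}*\eta_\ell)$ with $\ell^2=hT^{-1/9}$. This gives
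$$\sup_x\Big|\int_{-\infty}^x(\widehat f-f)q\Big|\le C\big(\ell^2+d_T/h+d_Th\,\ell^{-3/2}\big)\le Ch\tau_T .$$
By the Cauchy–Schwarz inequality, $\int(1+|x|)|\widehat q-q|$ and the $L_2(\mathbb R)$ norm of $\widehat q-q$ are at most $Cd_T$. As $(\widehat q-q)''$ is bounded, interpolation gives $\sup|\widehat q-q|\le Cd_T^{4/5}\le Ch\tau_T$. Finally,
$$\widehat p(x)-p(x)=\int_{-\infty}^x(\widehat f-f)q+\int_{-\infty}^x(S_0+\widehat f)(\widehat q-q)=O(h\tau_T).$$
Since $a=p/q$, and $q,\widehat q$ are bounded below on compact sets, (3.4) follows. □
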